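# A One-Estimate Proof of Transport Stability for Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of interpolating noise in linear regression is described by a variance functional $v$ of the covariance spectrum. Laitinen Imanov, Turhan and Jafarli proved that $v$ and the interpolation threshold are stable under threshold-localized transport of the log-eigenvalues, and that $v$ is $\frac{8}{27n}$-Lipschitz in the $1$-Wasserstein distance. We derive all three statements from one estimate. The quantity $n(1-v)$ is the slope of the threshold equation at its root. This slope changes no faster than the equation's value, because $x(1-x)$ is $1$-Lipschitz on $[0,1]$. The proof needs no first variation, transport path, root bracketing or truncation, and it covers ridge regression and trace-class covariances at the same time. It also gives optimal constants. In particular, a rank-$k$ update changes $v$ by at most $k/n$, which closes the factor of $3$ left open in the original work.

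## 1 Introduction

A predictor can fit noisy labels exactly and still have small test error. For the minimum-norm linear interpolator, Bartlett et al. (2020) traced this *benign overfitting* to the shape of the covariance spectrum. Laitinen Imanov, Turhan and Jafarli (2026), cited below as LTJ, determined how far that shape can be deformed. Their localized transport stability theorem (LTJ, Theorem 2) bounds the changes in the variance functional and in the interpolation threshold by weighted distances between eigenvalue counting functions. A companion result (LTJ, Corollary 1) gives a sharp Wasserstein bound.

These results rest on five arguments. The variance bound comes from a two-term decomposition. The threshold bound brackets a root, using an exponential lower bound on a derivative. The Wasserstein bound integrates an implicitly computed gradient along a path. The ridge case reworks the first two arguments, and the infinite-dimensional case passes to a limit of truncations. This suggests a question:

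<p align="center"><i>Is there a single inequality behind all of these stability bounds?</i></p>

**Contributions.** We show that there is, and that its proof takes a few lines.

1. **One estimate (Sections 3 and 4).** Between the old and the new threshold, the slope of the perturbed threshold equation stays close to $n(1-v)$. At the endpoint this is the variance bound. At a mean-value point it is the threshold bound.
2. **Full strength (Theorem 1, Corollaries 1 and 2).** We recover every part of LTJ's Theorem 2, its ridge and trace-class extensions, and the constant $8/27$. The threshold constant drops from $6$ to $3/2$, and the low-rank bound from $3k/n$ to $k/n$.
3. **Optimality (Theorem 2).** One explicit family of spectra shows that the low-rank, Wasserstein and localized variance constants cannot be lowered.

## 2 Setting and background

Fix a sample size $n\ge1$. A *problem* is a pair $(\Sigma,\rho)$. Here $\Sigma$ is a positive semi-definite trace-class covariance with positive eigenvalues $(\lambda_i)_{i\le p}$, where $1\le p\le\infty$, and $\rho\ge0$ is a ridge penalty. Minimum-norm interpolation is the case $\rho=0$, in which we require $p>n$.

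**The deterministic equivalent.** The effective regularization $\kappa>0$ and the variance functional $v$ are defined by

$$
\sum_i\frac{\lambda_i}{\lambda_i+\kappa}+\frac{n\rho}{\kappa}=n,
\qquad
v=\frac1n\sum_i\Big(\frac{\lambda_i}{\lambda_i+\kappa}\Big)^2. \tag{1}
$$

For noise variance $\sigma^2$ and suitable random designs, the variance part of the excess risk is close to $\sigma^2v/(1-v)$ (Hastie et al., 2022; Bach, 2024; Cheng and Montanari, 2024). This fact is only motivation here. As in LTJ, the results concern the quantities in (1).

**Regimes of overfitting.** Following Mallinar et al. (2022) and LTJ, a sequence of problems is *variance-benign*, *tempered* or *catastrophic* according as $v$ tends to $0$, to a point of $(0,1)$, or to $1$.

## 3 The log-spectral picture: variance as a slope

We use the coordinates of LTJ. Put $t_i=\log\lambda_i$ and $u=\log\kappa$, and let $N(t)=\#\{i:t_i>t\}$. The logistic function $\mathsf s(x)=1/(1+e^{-x})$ satisfies

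$$
\mathsf s'=\mathsf s(1-\mathsf s),\qquad \mathsf s''=(1-2\mathsf s)\,\mathsf s'.
$$

For a trial threshold $w\in\mathbb R$, define

$$
F(w)=\sum_i\mathsf s(t_i-w)+n\rho e^{-w},
\qquad
S(w)=\sum_i\mathsf s'(t_i-w)+n\rho e^{-w}.
$$

The first equation in (1) then reads $F(u)=n$.

**Proposition 1 (Slope representation).** *For every problem:*

*(i) $F$ is continuously differentiable with $F'=-S<0$. The equation $F(u)=n$ has exactly one solution, and $S(u)=n(1-v)$.*

*(ii) Replacing $(\Sigma,\rho)$ by $(e^c\Sigma,e^c\rho)$ adds $c$ to $u$ and preserves $v$.*

*(iii) With absolutely convergent integrals,*

$$
F(w)=\int N(t)\,\mathsf s'(t-w)\,dt+n\rho e^{-w},
\qquad
S(w)=\int N(t)\,\mathsf s''(t-w)\,dt+n\rho e^{-w}.
$$

The stability proof is driven by the following inequality.

**Lemma 1 (The slope moves no more than the value).** *For all $w_1,w_2\in\mathbb R$,*

$$
|S(w_1)-S(w_2)|\le|F(w_1)-F(w_2)|.
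$$

The reason is that moving $w$ pushes all terms of $F$ in the same direction, and each term of $S$ is a $1$-Lipschitz function of the matching term of $F$.

## 4 Global stability from a single estimate

Fix $c\in\mathbb R$ and two problems $(\Sigma,\rho)$ and $(\tilde\Sigma,e^c\rho)$, whose dimensions may differ. Tildes mark the quantities of the second problem. For $\rho=0$ this compares two interpolators with an arbitrary shift $c$. For $c=0$ it compares two problems with a common penalty.

Let $D_c(t)=\tilde N(t+c)-N(t)$ and $\psi=2\mathsf s'(1+\mathsf s)$. The localized discrepancies of LTJ are

$$
\Lambda_c=\int|D_c(t)|\,\mathsf s'(t-u)\,dt,
\qquad
\Psi_c=\int|D_c(t)|\,\psi(t-u)\,dt.
$$

We also use two signed integrals and the sum of their absolute values:

$$
A_c=\int D_c(t)\,\mathsf s'(t-u)\,dt,
\qquad
B_c=\int D_c(t)\,\mathsf s''(t-u)\,dt,
\qquad
M_c=|A_c|+|B_c|.
$$

All of these are finite by Proposition 1(iii).

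**Theorem 1 (Localized transport stability).**

*(i) $n|\tilde v-v|\le M_c\le2\Lambda_c\le\Psi_c$.*

*(ii) If $M_c<n(1-v)$, then*

$$
|\tilde u-c-u|\le\frac{\Lambda_c}{n(1-v)-M_c}.
$$

*In particular, if $\Lambda_c\le n(1-v)/6$, then $|\tilde u-c-u|\le\frac32\,\Lambda_c/(n(1-v))$.*

*(iii) With norms allowed to be infinite,*

$$
\begin{aligned}
M_c&\le\|D_c\|_\infty, &\qquad \Lambda_c&\le\|D_c\|_\infty, &\qquad \Psi_c&\le3\|D_c\|_\infty,\\
M_c&\le\tfrac8{27}\|D_c\|_1, & \Lambda_c&\le\tfrac14\|D_c\|_1, & \Psi_c&\le\tfrac4{3\sqrt3}\|D_c\|_1.
\end{aligned}
$$

Theorem 2 of LTJ consists of the bound $n|\tilde v-v|\le\Psi_c$, the last claim of (ii) with $6$ in place of $3/2$, and the bounds on $\Lambda_c$ and $\Psi_c$ in (iii). Theorem 1 therefore contains it, along with its extensions to $\rho>0$ and $p=\infty$ (LTJ, Proposition 3).

**Why the theorem holds.** Rescale so that $c=0$. At the old threshold $u$, the perturbation changes $F$ by $A_0$ and $S$ by $B_0$. On the way from $u$ to the new threshold, $\tilde F$ undoes the change $A_0$. By Lemma 1, $\tilde S$ moves by at most $|A_0|$ along the way. Hence

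$$
\boxed{\;|\tilde S(w)-n(1-v)|\le M_0\quad\text{for every $w$ in the closed interval between $u$ and $\tilde u$.}\;} \tag{2}
$$

Part (i) is (2) at $w=\tilde u$. Part (ii) is (2) at the point supplied by the mean value theorem. Appendix A.3 gives the details.

For $\rho=0$, put $\overline W_1=\inf_c\|D_c\|_1$. When $p=\tilde p<\infty$, this is LTJ's unnormalized $1$-Wasserstein distance between the log-spectra, taken modulo translations.

**Corollary 1 (Wasserstein bound).** *If $\rho=0$, then $|\tilde v-v|\le\frac8{27}\overline W_1/n$. For a common penalty $\rho>0$, we have $|\tilde v-v|\le\frac8{27}\|D_0\|_1/n$.*

**Corollary 2 (Low-rank updates).** *If two problems have a common penalty and $\operatorname{rank}(\tilde\Sigma-\Sigma)\le k$, then*

$$
|\tilde v-v|\le\frac kn,
\qquad\text{and, if }k<n(1-v),\qquad
\Big|\log\frac{\tilde\kappa}{\kappa}\Big|\le\frac{k}{n(1-v)-k}.
$$

By Theorem 1(i), each of the three regimes of overfitting is preserved whenever $M_c=o(n)$. This includes all updates of rank $o(n)$.

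## 5 The constants are optimal

**Theorem 2 (Lower bounds).** *Consider pairs of finite-dimensional problems with $\rho=0$ and $p=\tilde p$.*

***(a) Low rank.*** *For every $n$ and every $1\le k\le n$, the supremum of $|\tilde v-v|$ over updates of rank at most $k$ equals $k/n$.*

***(b) Transport.*** *Over all $n$ and all pairs with nonzero denominators,*

$$
\sup\frac{n|\tilde v-v|}{\overline W_1}=\frac8{27},
\qquad
\sup\frac{n|\tilde v-v|}{\Lambda_0}=2.
$$

***(c) Threshold.*** *For every $n$, there are a covariance $\Sigma$ and perturbations of it with $\Lambda_0\to0$ and $n(1-v)|\tilde u-u|/\Lambda_0\to1$. Thus the first bound in Theorem 1(ii) is attained to first order.*

The first equality in (b) is due to LTJ. We reprove it without their gradient formula. Like their examples, ours place a few equal eigenvalues beside a flat bulk.

## 6 Related work

**Transport stability.** The closest work is LTJ, which contains the only earlier proof of the theorem that we know. We take three ideas from it: the logistic coordinates, integration against the counting function, and comparison of the two spectra at the old threshold. Their variance proof also bounds the motion of $\sum_i\mathsf s(t_i-w)^2$ by twice that of $\sum_i\mathsf s(t_i-w)$, which is the nearest precursor of Lemma 1.

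Two changes produce the simplification. First, we follow the slope $S$ over the whole interval between the thresholds, so the variance and threshold bounds become the same estimate. Second, we combine $A_c$ and $B_c$ before taking absolute values inside the integrals. This replaces $\psi$, whose peak is too high to yield $8/27$, by two kernels of mass $1$ and peak exactly $8/27$.

| Statement | Argument in LTJ | Argument here |
|---|---|---|
| Variance bound | Two-term decomposition and comparison of derivatives | (2) at the endpoint |
| Threshold bound | Separate slope estimate, a $\cosh$ inequality, and root bracketing | (2) at a mean-value point |
| Constant $8/27$ | Implicit function theorem, gradient formula, and path integration | Maximum of a kernel |
| Ridge | Variance and threshold proofs adapted | One more summand |
| $p=\infty$ | Truncation, with convergence of thresholds and discrepancies | Same proof |

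**Deterministic equivalents.** The terms $\mathsf s(t_i-u)$ are the learnabilities of Simon et al. (2023), and $F(u)=n$ expresses their conservation law. The identity $S(u)=n(1-v)$ is a form of the standard relation $d\,\mathrm{df}_1/d\log\kappa=\mathrm{df}_2-\mathrm{df}_1$ between degrees of freedom; see Atanasov et al. (2024).

**Self-concordance and perturbation theory.** Lemma 1 is an integrated form of $|\mathsf s''|\le\mathsf s'$, the generalized self-concordance of the logistic loss (Bach, 2010; see also Faury et al., 2020). Bounding the displacement of a root by a residual divided by a slope is familiar from the analysis of Newton's method. The eigenvalue count behind Corollary 2 is the classical consequence of Weyl's inequalities that LTJ also use.

## 7 Discussion and limitations

The threshold is the root of a scalar equation, and the variance functional is determined by the slope at that root. Controlling the slope between the two roots therefore controls both. The argument works term by term, so neither the dimension nor a ridge penalty affects it.

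**Limitations.** (1) The results concern the deterministic equivalent, and statements about the random risk need a separate approximation theorem. (2) We neither use nor reprove LTJ's first-variation formulas, their bias bound or their operator-norm counterexample. Their bias bound takes the threshold displacement as an input, so Theorem 1(ii) can be substituted into it. (3) The suprema in Theorem 2(b) range over all $n$, and we do not determine the best Wasserstein constant for a fixed $n$.

## Reproducibility statement

Appendix A proves every result above from calculus and the min–max principle. No result of LTJ is assumed, and no claim depends on numerical computation.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

(i) We have $0<\mathsf s'(t_i-w)\le\mathsf s(t_i-w)\le\lambda_ie^{-w}$ and $\sum_i\lambda_i<\infty$. Both series therefore converge locally uniformly, so $S$ is continuous and $F'=-S<0$. The function $F$ tends to $0$ at $+\infty$. At $-\infty$ it tends to $p>n$ if $\rho=0$, and to $\infty$ if $\rho>0$. So it takes the value $n$ exactly once. Finally, $F(u)-S(u)=\sum_i\mathsf s(t_i-u)^2=nv$.

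(ii) Equation (1) involves only the ratios $\lambda_i/\kappa$ and $\rho/\kappa$.

(iii) Sum the identity $f(t_i-w)=\int\mathbf 1\{t<t_i\}\,f'(t-w)\,dt$ over $i$, for $f=\mathsf s$ and for $f=\mathsf s'$. Tonelli's theorem applies in the first case. Fubini's theorem then applies in the second, because $|\mathsf s''|\le\mathsf s'$. ∎

### A.2 Proof of Lemma 1

Assume $w_1\le w_2$, and put $a_i=\mathsf s(t_i-w_1)$ and $b_i=\mathsf s(t_i-w_2)$. Since $0<b_i\le a_i<1$,

$$
|a_i(1-a_i)-b_i(1-b_i)|=(a_i-b_i)\,|1-a_i-b_i|\le a_i-b_i.
$$

Hence

$$
|S(w_1)-S(w_2)|\le\sum_i(a_i-b_i)+n\rho\,(e^{-w_1}-e^{-w_2})=F(w_1)-F(w_2). \qquad\blacksquare
$$

### A.3 Proof of Theorem 1

Scale the second problem by $e^{-c}$. By Proposition 1(ii), this reduces the theorem to $c=0$, and we drop the subscript.

*The estimate.* The penalties now agree, so Proposition 1 gives

$$
\tilde F(u)=n+A,\qquad \tilde S(u)=n(1-v)+B,\qquad \tilde F(\tilde u)=n,\qquad \tilde S(\tilde u)=n(1-\tilde v).
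$$

For $w$ between $u$ and $\tilde u$, Lemma 1 and the monotonicity of $\tilde F$ yield

$$
|\tilde S(w)-n(1-v)|\le|\tilde S(w)-\tilde S(u)|+|B|\le|\tilde F(w)-\tilde F(u)|+|B|\le|A|+|B|=M.
$$

This is (2).

*(i).* Taking $w=\tilde u$ gives $n|\tilde v-v|\le M$. Moreover,

$$
M=\max_\pm|A\pm B|\le\max_\pm\int|D(t)|\,(\mathsf s'\pm\mathsf s'')(t-u)\,dt, \tag{3}
$$

where $0\le\mathsf s'\pm\mathsf s''\le2\mathsf s'\le\psi$. Hence $M\le2\Lambda\le\Psi$.

*(ii).* By the mean value theorem and (2), there is a $w$ between $u$ and $\tilde u$ with

$$
\Lambda\ge|A|=|\tilde F(u)-\tilde F(\tilde u)|=\tilde S(w)\,|\tilde u-u|\ge\big(n(1-v)-M\big)\,|\tilde u-u|.
$$

If $\Lambda\le n(1-v)/6$, then $M\le2\Lambda$ gives $n(1-v)-M\ge\frac23n(1-v)$.

*(iii).* In (3) and in the definitions of $\Lambda$ and $\Psi$, the function $|D|$ is integrated against a nonnegative kernel. Each integral is at most $\|D\|_\infty$ times the mass of its kernel, and at most $\|D\|_1$ times the maximum. The substitution $x=\mathsf s(t)$, $dx=x(1-x)\,dt$, gives these values.

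| Kernel | In terms of $x$ | Mass | Maximum |
|---|---|---|---|
| $\mathsf s'+\mathsf s''$ | $2x(1-x)^2$ | $1$ | $8/27$, at $x=1/3$ |
| $\mathsf s'-\mathsf s''$ | $2x^2(1-x)$ | $1$ | $8/27$, at $x=2/3$ |
| $\mathsf s'$ | $x(1-x)$ | $1$ | $1/4$, at $x=1/2$ |
| $\psi$ | $2x(1-x^2)$ | $3$ | $4/(3\sqrt3)$, at $x=1/\sqrt3$ |

∎

### A.4 Proofs of Corollaries 1 and 2

Theorem 1(i) and (iii) give $n|\tilde v-v|\le\frac8{27}\|D_c\|_1$. For Corollary 1, take the infimum over $c$ when $\rho=0$, and take $c=0$ otherwise.

For Corollary 2, fix $t$. The eigenvectors of $\Sigma$ with eigenvalues above $e^t$ span a space of dimension $N(t)$. Its intersection with $\ker(\tilde\Sigma-\Sigma)$ has dimension at least $N(t)-k$. Every nonzero $z$ in this intersection satisfies $\langle z,\tilde\Sigma z\rangle=\langle z,\Sigma z\rangle>e^t\|z\|^2$, so the min–max principle gives $\tilde N(t)\ge N(t)-k$. By symmetry, $\|D_0\|_\infty\le k$. Theorem 1(iii) now gives $M_0\le k$ and $\Lambda_0\le k$, and parts (i) and (ii) finish the proof. ∎

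### A.5 Proof of Theorem 2

*The family.* Fix integers $1\le k\le n<m$. For $x\in(0,1)$, write $h(x)=x(1-x)$ and $\ell(x)=\log\frac{x}{1-x}$, so that $\ell=\mathsf s^{-1}$ and $\ell'=1/h$. Set

$$
r=\frac{n-kx}{m}\in(0,1),\qquad u(x)=-\ell(r),\qquad g(x)=\ell(x)+u(x),\qquad \Sigma_x=\operatorname{diag}\big(e^{g(x)}I_k,\ I_m\big).
$$

Then $\mathsf s(g(x)-u(x))=x$, $\mathsf s(-u(x))=r$ and $kx+mr=n$. So $u(x)$ is the threshold of $\Sigma_x$, and

$$
n\,v(x)=kx^2+\frac{(n-kx)^2}{m},\qquad u'(x)=\frac{k}{m\,h(r)},\qquad g'(x)=\frac1{h(x)}+u'(x)>0. \tag{4}
$$

Take $\Sigma=\Sigma_x$ and $\tilde\Sigma=\Sigma_y$ with $y>x$. Their difference has rank $k$, and $D_0=k\,\mathbf 1_{[g(x),\,g(y))}$. As $y\downarrow x$,

$$
\|D_0\|_1\sim k\,g'(x)\,(y-x),\qquad \Lambda_0\sim k\,h(x)\,g'(x)\,(y-x). \tag{5}
$$

*(a).* Let $x\to0$, $y\to1$ and $m\to\infty$. By (4), $n(v(y)-v(x))\to k$. Corollary 2 gives the matching upper bound.

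*(b).* Take $k=1$ and $m=n^2$ with $n\ge2$. For fixed $x$ and $n\to\infty$, we have $m\,h(r)=(n-x)(1-r)\to\infty$. So (4) gives $g'(x)\to1/h(x)$ and $n\,v'(x)\to2x$. Letting first $y\downarrow x$ and then $n\to\infty$, we obtain from (5)

$$
\frac{n|\tilde v-v|}{\|D_0\|_1}\to2x^2(1-x),\qquad \frac{n|\tilde v-v|}{\Lambda_0}\to2x.
$$

In the first limit, choose $x=2/3$ and use $\overline W_1\le\|D_0\|_1$. In the second, let $x\to1$. Corollary 1 and Theorem 1(i) give the matching upper bounds. They also show that the denominators are nonzero whenever $\tilde v\ne v$.

*(c).* By Proposition 1(i), $n(1-v)=k\,h(x)+m\,h(r)$. Hence (4) gives

$$
n(1-v)\,u'(x)=k\,h(x)\,u'(x)+k=k\,h(x)\,g'(x).
$$

By (5), $n(1-v)\,|u(y)-u(x)|/\Lambda_0\to1$ as $y\downarrow x$. ∎
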